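# Inertia and the Smallest Search Radius of the Guaranteed Convergence Particle Swarm Optimiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guaranteed convergence particle swarm optimiser (GCPSO) adapts the search radius of its best particle, but stops reducing it at a floor $\epsilon_m$. This paper shows that the need for the floor depends on the inertia weight $w$. Take the usual success and failure thresholds $s_c=f_c=5$. If $w$ is close to 1 and the floor is removed, then with positive probability the GCPSO stagnates at a non-optimal point of the Sphere function, in every dimension $n\ge2$ and for every swarm size. For a single particle with $0<w<1/2$ no floor is needed. Up to a logarithmic start-up term, the expected running time is then $O(nL\Delta/\epsilon^2)$ on $L$-smooth functions with initial gap $\Delta$, and $O((nL/\mu)\log(\Delta/\epsilon))$ under the Polyak–Łojasiewicz inequality with constant $\mu$. For a single particle with any $0<w<1$, a sufficiently small positive floor gives the same bounds, multiplied by a factor logarithmic in $1/\epsilon_m$. A cost of this logarithmic order is unavoidable for $w$ close to 1, and also for $w=0$. A simple damping step makes the floor unnecessary for a single particle with any $0<w<1$.

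**Keywords:** Particle swarm optimisation, convergence proofs, step size adaptation, premature convergence, running time

## 1. Introduction

Van den Bergh and Engelbrecht [3, 4] designed the GCPSO to prevent a particle swarm from coming to rest at a point that is not a local minimiser. Its best particle samples a hypercube whose centre is the best known point, shifted by an inertia term. The radius of the hypercube doubles during long runs of successes and halves during long runs of failures.

The convergence argument in [4] does not use this adaptation. It uses the fact that the radius is no longer halved once it reaches a floor $\epsilon_m$, which is set to machine precision. It therefore guarantees only steps of about that size. It is natural to ask whether the adaptation works without the floor and, if it does not, how the running time depends on $\epsilon_m$.

The answer is decided by the inertia term, which the argument in [4] treats only as a disturbance. For one particle and $s_c=f_c=5$, the following is proved.

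| Inertia weight | No floor | Small positive floor |
|---|---|---|
| $w=0$ | infinite expected time on the Sphere | $\Omega(\log(1/\epsilon_m))$ on the Sphere |
| $0<w<1/2$ | linear convergence on smooth, strongly convex functions | the same bound, independent of $\epsilon_m$ |
| any $0<w<1$ | the same, after adding a damping step | without damping, at most a factor $O(\log(1/\epsilon_m))$ more |
| $w$ close to 1, $n\ge2$ | stagnation on the Sphere, with positive probability | $\Theta(\log(1/\epsilon_m))$ on the Sphere |

Two mechanisms are at work. With equal thresholds and no inertia, the logarithm of a small radius has no upward drift, and any positive inertia supplies one. On the other hand, a long run of failures shrinks the radius by a factor $1/2$ per step, but the squared velocity only by about $w$. For large $w$ the inertia term can then overwhelm the random term for ever, so that the particle minimises along a line.

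The stagnation result extends to every swarm size. The upper bounds are proved only for one particle. They include the customary value $w=0.7298$ when a floor is present, but it remains open whether that value needs one.

Section 2 defines the algorithm and Section 3 reviews earlier results. The negative results are proved in Section 4. Section 5 introduces the damping step and studies linear functions, and Section 6 derives the running time bounds.

## 2. Guaranteed Convergence PSO

### 2.1. Update Equations

Let $f:\mathbb R^n\to\mathbb R$ be minimised, and let $\hat y_t$ be the best point found up to time $t$. At step $t$ the global best particle draws $u_t$ uniformly from $[-1,1]^n$ and moves according to

$$x_{t+1}=\hat y_t+z_t,\qquad z_t=wv_t+\rho_tu_t,\qquad v_{t+1}=x_{t+1}-x_t. \tag{1}$$

Every other particle, with personal best position $y_t$, uses

$$x_{t+1}=x_t+wv_t+c_1r_1(y_t-x_t)+c_2r_2(\hat y_t-x_t), \tag{2}$$

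where $r_1,r_2\sim U(0,1)$ are drawn afresh for each coordinate.

Step $t$ is a *success* if $f(\hat y_{t+1})<f(\hat y_t)$, and a *failure* otherwise. The radius is then updated:

$$\rho_{t+1}=\begin{cases}2\rho_t&\text{if steps }t-s_c,\dots,t\text{ are all successes},\\ \rho_t/2&\text{if steps }t-f_c,\dots,t\text{ are all failures and }\rho_t>\epsilon_m,\\ \rho_t&\text{otherwise.}\end{cases} \tag{3}$$

This is the algorithm of [4, Section 6], with the counters updated before the radius. The thresholds $s_c,f_c$ are positive integers, particles start at rest, and $\rho_0>\epsilon_m\ge0$. The choice $\epsilon_m=0$ removes the floor. Except in Corollary 4.3, the swarm consists of one particle.

Logarithms are to base 2, $s^+=\max(s,0)$, and $E_t$ denotes expectation given the history before step $t$.

### 2.2. Particle Trajectories

Put $p_t=x_t-\hat y_t$. Then $v_{t+1}=z_t-p_t$, while $p_{t+1}$ equals $0$ after a success and $z_t$ after a failure. A *stage* begins at time 0 or just after a success, and ends with the next success. Its steps are called *trials*.

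Let $0<w<1$, and suppose that a stage begins with velocity $v$. Without noise, its $j$-th trial has displacement $b_jv$, where $b_0=0$, $b_1=w$ and $b_{j+1}=w(b_j-b_{j-1})$. If that trial succeeds, the new velocity is $a_jv$, where $a_j=b_j-b_{j-1}=b_{j+1}/w$. Put $a_0=1$, and define $\theta\in(\pi/3,\pi/2)$ by $\cos\theta=\sqrt w/2$. Then

$$b_j=w^{(j+1)/2}\,\frac{\sin j\theta}{\sin\theta},\qquad a_j=w^{j/2}\,\frac{\sin(j+1)\theta}{\sin\theta}. \tag{4}$$

For a given sequence of outcomes the dynamics are linear. A noise term $\rho u$ acts like a velocity $\rho u/w$ at the beginning of a stage. In particular, it contributes $a_k\rho u$ to the displacement $k$ failures later.

**Lemma 2.1.** *For $j\ge1$, $|a_j|\le\min\{w,\ w^{j/2}/\sin\theta\}$.*

**Proof:** The second bound follows from (4). For the first, note that $a_{j+1}=w(a_j-a_{j-1})$ and $a_{j+1}-a_j=-(1-w)a_j-wa_{j-1}$. Hence $\max\{|a_j|,|a_{j-1}|,|a_j-a_{j-1}|\}$ is non-increasing. It equals 1 for $j=1$, so $|a_{j+1}|\le w$. Finally, $a_1=w$. ■

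## 3. Existing Convergence Results

The argument in [4] follows Solis and Wets [13] and gives no rate for the GCPSO. The closest quantitative result is that of Witt [14], who proved that the one-particle GCPSO reaches accuracy $\epsilon$ on the Sphere in $O(n\log(1/\epsilon))$ steps with high probability. As Lehre and Witt [10] point out, the velocity term plays no part in that analysis. Stagnation of the original PSO is studied in [10, 11], and Schmitt and Wanka [12] obtain local convergence by forcing moves of a fixed small size.

More is known for random search without inertia. Auger and Hansen [1] identified growth of the step size on linear functions as the key condition for linear convergence of the (1+1) evolution strategy. He [8] recently proved bounds of the two forms in Theorem 6.1(i) for that strategy with the 1/5 rule. Lemma 6.3 is an analogue, for hypercubes, of the observation in [8] that large successful steps rarely make negligible progress.

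For probabilistic direct search, Gratton et al. [7] prove convergence when the step size tends to grow, and Huang and Zhang [9] prove non-convergence when it tends to shrink. The comparison with coin tosses in Section 4.3 is taken from [9], and is applied here in the balanced case. Gorbunov et al. [6] analyse a direct search with momentum, but with prescribed step sizes.

None of these works treats the interaction between inertia and a radius that is adapted from successes. That interaction is the subject of this paper.

## 4. Stagnation without a Floor

Throughout this section $f(x)=\|x\|^2$.

### 4.1. Large Inertia Weights

**Theorem 4.1.** *There is a $w_0<1$, depending only on $f_c$, with the following property. Let $w_0<w<1$, $n\ge2$, $\rho_0>0$ and $\epsilon_m=0$, and let $x_0$ be uniform on $[-1,1]^n$. Then*

$$p:=P(\|\hat y_t\|\ge1/4\text{ for all }t)>0.$$

*With a floor $\epsilon_m>0$, the expected time until $\|\hat y_t\|<1/4$ is at least $p\log(\rho_0/\epsilon_m)$.*

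The proof fixes all the $u_t$ and bounds the volume of the set of starting points that escape from a line search.

Put $\tau=1-w$ and $J=\tau^{-1/2}$, and let $\epsilon_m=0$. Consider a stage that begins with best point $y$, velocity $v$ and radius $\rho$, where $\|y\|\le1$ and $0<\|v\|\le1$. Trial $i$, if reached, uses the radius $\rho^{(i)}=2^{-(i-1-f_c)^+}\rho$ and a noise vector $u^{(i)}$. By Section 2.2, trial $j$ has displacement $b_jv+d_j$, where

$$\|d_j\|\le2w^{j/2}\nu,\qquad \nu:=\sum_{i\ge1}w^{-i/2}\rho^{(i)}\|u^{(i)}\|. \tag{5}$$

For $w\ge1/2$ we have $\nu\le C\rho$, with $C$ depending on $n$ and $f_c$. Define

$$e=-\frac{y\cdot v}{\|v\|^2},\qquad \chi=\frac e\tau,\qquad \omega=\frac{\nu}{\|v\|^2}.$$

Thus $y+ev$ minimises $f$ on the line through $y$ with direction $v$. Given an integer $K\ge2$, call the stage *regular* if $|\chi|\le K$ and $\omega<e^4$. Primes refer to the next stage.

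**Lemma 4.2.** *There is an absolute constant $K$ such that, for all small $\tau$, every regular stage ends at a finite trial $j$, and*

$$|\chi'|\le K,\qquad 0<\|v'\|\le(1-\tau/2)\|v\|,\qquad \|y'-y\|\le2\|v\|.$$

*Moreover, one of the following holds, with $o(1)\to0$ uniformly as $\tau\to0$:*

1. *$j=3$, $\chi\le-0.49$ and $\chi'=-\chi-1+o(1)$;*
2. *$j=6$, $\chi\ge0.99$ and $\chi'=\chi-2+o(1)$;*
3. *$j>J$.*

**Proof:** All implied constants are absolute. By (5), and because $\nu\le\omega\|v\|$,

$$\frac{f(y+b_jv+d_j)-f(y)}{\|v\|^2}=b_j(b_j-2e)+O(\omega). \tag{6}$$

If the stage ends at trial $j$, then $y'=y+b_jv+d_j$ and $v'=a_jv+d_j-d_{j-1}$, with $d_0=0$. Hence $-y'\cdot v'=a_j(e-b_j)\|v\|^2+O(\nu w^{j/2})$. Provided that $|a_j|\ge w^{j/2}/2$, it follows that

$$\|v'\|=|a_j|\,\|v\|(1+O(\omega)),\qquad e'=(1+O(\omega))\frac{e-b_j}{a_j}+O(\omega w^{-j/2}). \tag{7}$$

This proviso is verified below. Since $\omega<(K\tau)^4$, the claims about $v'$ and $y'$ then follow from Lemma 2.1.

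*Short stages.* Write $\theta=\pi/3+\delta$, so that $\delta=\tau/(2\sqrt3)+O(\tau^2)$. By (4), uniformly for $j\le J$, we have $|b_j|=1+o(1)$ if $3\nmid j$, and

$$b_{3k}=(-1)^kk\tau(1+o(1)),\qquad a_{3k}=(-1)^k+o(1).$$

The error in (6) is $o(\tau^2)$. So trials $j\le J$ with $3\nmid j$ fail, and trial $3k\le J$ can succeed only if $(-1)^k\chi\ge(1-o(1))k/2$. Conversely, trial 3 succeeds if $\chi\le-0.6$, and trial 6 succeeds if $\chi\ge1.1$.

The first success therefore cannot be a trial $3k\le J$ with $k\ge3$. For $j=3$ and $j=6$, equation (7) gives cases 1 and 2, and in both cases $|\chi'|\le K$.

*Long stages.* Suppose that the first $\lfloor J\rfloor$ trials fail. Then $0<|\chi|<2$. Let $j_1$ be the least $j$ with $3w^{j/2}\le|\chi|$.

Increasing $j$ by 6 advances $j\theta$ by $6\delta$ modulo $2\pi$. So there is a $j_2\in[j_1,\ j_1+2\pi/\delta+6]$ for which $j_2\theta$ lies, modulo $2\pi$, in $[\delta,7\delta]$ if $e>0$ and in $[-7\delta,-\delta]$ if $e<0$. As $\tau/\delta$ is bounded, $w^{j_2/2}\ge c|\chi|$ for an absolute $c>0$.

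By (4), $b_{j_2}$ has the sign of $e$, and $c'|e|\le|b_{j_2}|\le|e|$ for an absolute $c'>0$. For this trial the right side of (6) is at most $-c'e^2+O(e^4)<0$. The stage thus ends at some $j\le j_2$, and

$$|e|\le\tau w^{j/2}/c.$$

Success in (6) gives $(b_j-e)^2\le e^2+O(e^4)$, so $|b_j-e|\le2|e|$. Hence $|\sin j\theta|=O(\tau)$, and (4) gives $|a_j|=w^{j/2}(1+O(\tau))$. Now (7) yields $|\chi'|\le5/c$. The constant $c$ does not depend on $K$, so any integer $K\ge\max\{2,5/c\}$ will do. ■

**Proof of Theorem 4.1:** Call the stage lengths 3 and 6 *short*. By Lemma 4.2, a short regular stage with $|\chi|\ge1.6$ lowers $|\chi|$ by at least $0.9$. One with $|\chi|\le1.6$ leads to $\chi'\in[-1.1,0.7]$, where length 6 is impossible. In any block of consecutive short regular stages, all but the first $2K+1$ therefore have length 3.

Call a finite word of stage lengths *admissible* if its letters are 3, 6 or larger than $J$, and every block of short letters has this property. Write $|\sigma|$ for the number of letters of a word $\sigma$.

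Regard the first stage as starting with velocity $v=\rho_0u_0/w$ and with no noise in its first trial. Fix $u_0$ with $0<\|v\|\le\tau/16$, which is an event of positive probability. Since $n\ge2$, the set

$$\Omega=\{x_0:\ 1/2\le\|x_0\|\le1,\ \ |x_0\cdot v|\le K\tau\|v\|^2\}$$

has positive volume. If $x_0\in\Omega$ and all stages are regular, then $\hat y_t$ travels a total distance of at most $4\|v\|/\tau\le1/4$. It therefore keeps norm at least $1/4$.

Now fix $u_1,u_2,\dots$ as well. After a given word $\sigma$ of stage lengths, the quantities $v_\sigma$, $\rho_\sigma$, $\nu_\sigma$ and $y_\sigma-x_0$ *do not depend on $x_0$*. Suppose that $x_0\in\Omega$ and that the first irregular stage follows the word $\sigma$. By Lemma 4.2, $\sigma$ is admissible, $\|v_\sigma\|\le(1-\tau/2)^{|\sigma|}$, and that stage has $e^4\le\omega$. The last inequality confines $x_0$ to a slab of half-width $\nu_\sigma^{1/4}\|v_\sigma\|^{1/2}$. The set of points of $\Omega$ that meet an irregular stage thus has volume at most

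$$C_n\sum_{\sigma\text{ admissible}}(1-\tau/2)^{|\sigma|/2}\,\nu_\sigma^{1/4}. \tag{8}$$

No two successes are consecutive in these words, so the radius never doubles. Hence

$$\nu_\sigma\le C\rho_\sigma=C\rho_0\prod_{j\in\sigma}2^{-(j-1-f_c)^+}.$$

The sum of $(1-\tau/2)^{|\sigma|/2}$ over all admissible blocks of short letters, including the empty block, is at most $G=2^{2K+3}/\tau$. Put

$$H=\sum_{j>J}2^{-(j-1-f_c)/4}.$$

Since $J=\tau^{-1/2}$, we have $GH<1$ when $\tau$ is small in terms of $f_c$. An admissible word alternates between short blocks and long letters. So (8) is dominated term by term by a series that does not depend on the noise, and whose sum is at most a constant times $G/(1-GH)$.

Each $\nu_\sigma$ tends to 0 as $(u_1,u_2,\dots)\to0$ coordinatewise. By dominated convergence there are $t_1$ and $\eta>0$ such that (8) is less than half the volume of $\Omega$ whenever $\|u_1\|,\dots,\|u_{t_1}\|\le\eta$. This event has positive probability, and Fubini's theorem gives $p>0$.

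Finally, the runs with and without a floor agree until $\rho_t\le\epsilon_m$. This takes at least $\log(\rho_0/\epsilon_m)$ steps. ■

### 4.2. Larger Swarms

**Corollary 4.3.** *Fix $c_1\ge0$ and $c_2>0$. For all $w<1$ sufficiently close to 1, in terms of $c_1$, $c_2$ and $f_c$, the following holds for every swarm size and every $n\ge2$. If $\epsilon_m=0$ and the particles start independently and uniformly in $[-1,1]^n$, then $P(\inf_t\|\hat y_t\|>0)>0$.*

The proof is given in Appendix A. It uses the fact that the other particles are unstable for such $w$. For the usual choice $c_1=c_2\approx1.496$, these parameters lie in the convergent parameter region of [4, Section 5.1], although they are not stable in mean square.

### 4.3. No Inertia

**Theorem 4.4.** *Let $w=0$, $s_c=f_c$ and $f(x_0)>\epsilon>0$. Let $T$ be the first time that $f(\hat y_t)\le\epsilon$. If $\epsilon_m=0$, then $E[T]=\infty$. If $\epsilon_m>0$ is small, then $E[T]\ge c\log(1/\epsilon_m)$, where $c>0$ does not depend on $\epsilon_m$.*

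**Proof:** Put $k=s_c$ and $\ell=\|x_0\|-\sqrt\epsilon$. Call step $t$ *heads* if $\hat y_t\cdot u_t<0$. These are independent fair coins, and a success requires heads. Let $\bar\rho_t$ follow (3) without a floor, with heads and tails in place of successes and failures. By induction, $\rho_t\le\bar\rho_t$ for as long as $\bar\rho_t\ge\epsilon_m$.

For $t\ge k$, put $I_t=\log(\bar\rho_{t+1}/\bar\rho_t)$ and

$$D_t=-\log(\sqrt n\,\bar\rho_t/\ell)-\sum_{s\ge t}E_t[I_s].$$

Only the first $k$ terms of the sum can be non-zero, and $D_t$ is a martingale. Each $I_s$ is monotone in each coin. The increment of $D_t$ therefore takes two opposite values, of absolute value between $2^{-k}$ and $k+1$.

Condition on the first $t_0$ coins being tails. Then the best point has not moved, and $D_{t_0}$ can be made as large as desired. Put

$$S_t=\min\Big\{1,\ \sum_{t_0\le s<t}\sqrt n\,\bar\rho_s/\ell\Big\}.$$

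Let $\sigma\ge t_0$ be the first time that $D_t\le0$, $S_t=1$ or $D_t\ge N$. Here $N=\log(1/\epsilon_m)-C_1$, with $C_1$ chosen so that $\bar\rho_t\ge\epsilon_m$ up to time $\sigma$. If $\epsilon_m=0$, then $N$ is arbitrarily large. In either case $T\ge\sigma$.

In the next two estimates the constants depend only on $k$. We have $E_t[2^{-D_{t+1}/2}]\ge(1+c_0)2^{-D_t/2}$ with $c_0>0$, and $2^{-D_t/2}\le C$ up to time $\sigma$. Hence

$$E\sum_{t_0\le t<\sigma}2^{-D_t/2}\le C.$$

The value $S_{t+1}$ is known at time $t$, and $S_{t+1}-S_t\le2^{k-D_t}$. So, for $t<\sigma$,

$$E_t[D_{t+1}(1-S_{t+1})]\ge D_t(1-S_t)-C2^{-D_t/2}.$$

It follows that $E[D_\sigma(1-S_\sigma)]\ge D_{t_0}-C\ge1$ for a suitable fixed $t_0$. The left side is at most $(N+k+1)P(D_\sigma\ge N)$. Therefore

$$\frac{N^2}{N+k+1}\le E[D_\sigma^2]\le D_{t_0}^2+(k+1)^2E[\sigma-t_0].$$

The conditioning event has probability $2^{-t_0}$, and both claims follow. ■

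## 5. Growth of the Radius on Linear Functions

From now on, assume that

$$0<w<1,\qquad s_c\le f_c,\qquad f_c\ge5. \tag{9}$$

Constants $c$ and $C$ depend only on $w$ and $f_c$.

The flaw in Section 4.1 arises because the radius shrinks faster than the inertia term. This suggests the *damped GCPSO*: whenever the radius is halved, $v_{t+1}$ and $p_{t+1}$ are halved as well. No extra function evaluation is needed. The results below apply to both the original and the damped algorithm, with any floor $\epsilon_m\ge0$.

In this section $f(x)=-g\cdot x$ with $\|g\|=1$. The density $\varphi$ of $g\cdot u_t$ is symmetric and log-concave. By Ball's theorem [2], every hyperplane section of the unit cube has volume at most $\sqrt2$, so $\varphi\le1/\sqrt2$.

Put $\alpha=2\varphi(0)\le\sqrt2$ and $\xi=\alpha\,g\cdot u_t$, so that $\xi$ has density $1/2$ at 0. Let $\xi'$ be an independent copy of $\xi$. Four facts will be used.

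* **(F1)** $P(\xi\ge s)\le\frac12e^{-s}$ for all real $s$. Indeed, the natural logarithm of the tail is concave, with slope $-1$ at 0.
* **(F2)** $E[e^{\beta\xi}]\le e^{1/3}<1.4$ for $0\le\beta\le1$. This follows from $\sinh(s)/s\le e^{s^2/6}$.
* **(F3)** For $a\ge0$, the law of $a+\xi$ given $a+\xi>0$ stochastically dominates that of $|\xi|$. This follows from log-concavity of the tail.
* **(F4)** $P(\beta|\xi|+\xi'>0)\ge\frac12(1+\beta/2)$ for $0\le\beta\le1$. Indeed, the distribution function of $|\xi'|$ is concave on $[0,\infty)$, so $P(|\xi'|<\beta|\xi|)\ge\beta/2$.

**Lemma 5.1.** *Put $R(w)=(1+w/2)^4/(1-w/4)$. Condition on the history up to and including the first step of a run.*

1. *If a run of successes follows a failure, its length $S$ satisfies, for $i\ge0$,*
$$P(S\ge s_c+1+i)\ge2^{-f_c}(1+w/2)^4(1/2+w/8)^i.$$
*These lower bounds sum to $2^{1-f_c}R(w)$.*
2. *If a run of failures follows a success, its length $F$ satisfies $E[(F-f_c)^+]\le2^{1-f_c}B(w)$, where $B(w)<R(w)$ depends only on $w$.*
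3. *A run of failures from an arbitrary state has expected length at most 5.*

**Proof:** Number the steps of the run $1,2,\dots$, and let $\rho_i$ be the radius used at step $i$ if the run lasts that long.

*Part 1.* Put $\zeta_i=\alpha\,g\cdot z_i$, so that step $i$ succeeds exactly when $\zeta_i>0$. After step 1 the velocity satisfies $g\cdot v\ge0$. So $\zeta_2$ is $\rho_2\xi_2$ plus a non-negative number, and $P(S\ge2)\ge1/2$.

For $i\ge3$ we have $\zeta_i=w\zeta_{i-1}+\rho_i\xi_i$. By (F3) and (F4),

$$P(S\ge i\mid S\ge i-1)\ge\tfrac12\Big(1+\frac{w\rho_{i-1}}{2\rho_i}\Big).$$

The ratio $\rho_{i-1}/\rho_i$ is 1 for $i\le s_c+1$ and $1/2$ afterwards. It remains to note that, by (9),

$$2^{-s_c}(1+w/2)^{s_c-1}\ge2^{-f_c}(1+w/2)^{f_c-1}\ge2^{-f_c}(1+w/2)^4.$$

*Part 2.* Put $q_i=-\alpha\,g\cdot z_i$ and $q_0=0$. Step $i$ fails exactly when $q_i\ge0$. After changing the sign of the noise,

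$$q_{i+1}=w(q_i-q_{i-1})+\rho_{i+1}\xi_{i+1}.$$

In the damped algorithm, measuring lengths in units of the current radius gives the same recursion with constant $\rho_i$. Define

$$H_i=2^{i-1}\,\mathbf 1\{F\ge i\}\exp(-wq_{i-1}/\rho_{i+1}).$$

By (F1), and because $\rho_{i+2}\le\rho_{i+1}$ and $q_i\ge0$ on $\{F\ge i\}$, the sequence $H_i$ is a supermartingale with $H_1=1$.

Fix $j\ge3$, and scale so that $\rho_{j-1}=1$ and $\rho_j=\beta\in\{1,1/2\}$. Let $\pi_j$ be the probability that steps $j-1$ and $j$ both fail, given the first $j-2$ failures. If $\pi_j\le\frac14B_je^{-wq_{j-3}}$ for a constant $B_j$, then

$$P(F\ge j)\le2^{1-j}B_j\,E[H_{j-2}]\le2^{1-j}B_j.$$

There are two ways to obtain such a constant.

First, if both steps fail, then

$$\xi_{j-1}+\beta\xi_j=q_j+(1-w)q_{j-1}+wq_{j-3}\ge wq_{j-3}. \tag{10}$$

By (F1) and (F2), $B_j=2.8$ is valid.

Second, let $\gamma\in[\beta,1]$ satisfy $s:=\gamma w/\beta<1$. A probability is at most its $\gamma$-th power. So by (F1), step $j$ fails with conditional probability at most $2^{-\gamma}e^{sq_{j-1}}e^{-wq_{j-2}}$. Integrating the tail bound (F1) gives, conditionally on the first $j-2$ steps,

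$$E\big[\mathbf 1\{q_{j-1}\ge0\}e^{sq_{j-1}}\big]\le\frac{e^{w(q_{j-2}-q_{j-3})}}{2(1-s)}.$$

Hence $B_j=2^{1-\gamma}/(1-s)$ is valid.

For $j=f_c+1$ we have $\beta=1$, so $B_j=1/(1-w)$ is valid. For either value of $\beta$, the constant $\sqrt2/(1-w)$ is valid, and so is $1/(1-2w)$ when $w<1/2$. Summing over $j>f_c$ gives $E[(F-f_c)^+]\le2^{1-f_c}B(w)$, where

$$B(w)=\begin{cases}\dfrac1{1-w}\Big(1+\dfrac{w}{2(1-2w)}\Big),&0<w\le1/5,\\[2mm] \dfrac{1+\sqrt2}{2(1-w)},&1/5<w\le3/5,\\[2mm] 2.8,&3/5<w<1.\end{cases}$$

The function $(1-w)R(w)$ is log-concave. It equals 1 at $w=0$, and exceeds $1.23$ at both $w=1/5$ and $w=3/5$. On the first range it is therefore at least $1.23^{5w}>1+w>(1-w)B(w)$. On the second it exceeds $1.23>(1+\sqrt2)/2$. On the third, $R(w)\ge R(3/5)>3.3$. Thus $B(w)<R(w)$ throughout.

*Part 3.* From any state, (10) holds for $j\ge4$. It forces $\xi_{j-1}+\beta\xi_j\ge0$, which has probability $1/2$. Hence $P(F\ge2+2k)\le2^{-k}$, and $E[F]\le5$. ■

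**Lemma 5.2.** *There is an integer $m$, depending only on $w$ and $f_c$, such that $E_t[\log(\rho_{t+m}/\rho_t)]\ge3$ from every state, on every non-constant linear function.*

**Proof:** Give step $s$ the reward $\log(\rho_{s+1}/\rho_s)-\gamma$, where $0<\gamma<1$. A *cycle* is a run of $S$ successes that follows a failure, together with the next run of $F$ failures. Put $F=0$ if $S=\infty$. The reward of a cycle is at least

$$W=(1-\gamma)\min\{(S-s_c)^+,k\}-(1+\gamma)(F-f_c)^+-\gamma(s_c+f_c).$$

By Lemma 5.1, a large $k$ and a small $\gamma$ can be fixed so that $W$ has non-negative conditional expectation at the start of each cycle.

A cycle that is cut off at time $t+m$ has earned at least $W-k$. The steps before the first cycle form at most one run of successes and one run of failures. By Lemma 5.1(3), their expected reward is at least $-s_c-10$. Summing over the cycles that begin before time $t+m$ gives

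$$E_t[\log(\rho_{t+m}/\rho_t)]\ge\gamma m-k-s_c-10.$$

Now take $m$ large. ■

## 6. Rate of Convergence

Let $f$ be bounded below with $L$-Lipschitz gradient. Put $f_*=\inf f$ and $\Delta=f(x_0)-f_*$. Two targets are considered.

**(a) Stationarity.** Let $T$ be the first time that $\|\nabla f(\hat y_t)\|\le\epsilon$. Put $\psi_0=\psi_*=\epsilon$ and $Q=nL\Delta/\epsilon^2$.

**(b) Optimality.** Assume the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$, which holds for $\mu$-strongly convex functions. For $0<\epsilon<\Delta$, let $T$ be the first time that $f(\hat y_t)-f_*\le\epsilon$. Put $\psi_0=\sqrt{2\mu\Delta}$, $\psi_*=\sqrt{2\mu\epsilon}$ and $Q=(nL/\mu)\log(\Delta/\epsilon)$.

In both cases put $\Gamma=1+Q+|\log(nL\rho_0/\psi_0)|$.

**Theorem 6.1.** *Assume (9), and let the swarm have one particle. There are $c,C>0$, depending only on $w$ and $f_c$, such that the following hold whenever $0\le\epsilon_m<\min\{\rho_0,\ c\psi_*/(nL)\}$.*

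*(i) If $w<1/2$, or if the algorithm is damped, then $E[T]\le C\Gamma$.*

*(ii) If $\epsilon_m>0$, then $E[T]\le C\Gamma\log\big(\psi_0/(nL\epsilon_m)\big)$.*

### 6.1. Two Estimates

The first estimate bounds the inertia term by a decaying envelope of the past radii.

**Lemma 6.2.** *There are constants $1/2<\lambda<1$ and $0<\lambda'\le\lambda$ with the following property. Let $\lambda_t=\lambda'$ if step $t$ halves the radius, and $\lambda_t=\lambda$ otherwise. Define*

$$A_0=\rho_0,\qquad A_{t+1}=\max\{\lambda_tA_t,\ \rho_{t+1}\}.$$

*Then $\|z_t\|\le C\sqrt n\,A_t$. Under the hypothesis of Theorem 6.1(i), one can take $2\lambda'^2<1$.*

**Proof:** By Lemma 2.1, $\sup_{j\ge1}|a_j|^{1/j}<1$. Choose $\lambda\in(1/2,1)$ larger than this supremum. Take $\lambda'=\lambda$ for the original algorithm and $\lambda'=\lambda/2$ for the damped one. For the original algorithm with $w<1/2$, take instead $\lambda=0.9$ and $\sqrt w<\lambda'<1/\sqrt2$, and use $|a_j|\le0.76\,w^{(j-1)/2}$.

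In each case there is a $\kappa<1$ such that a stage of length $j$ multiplies the velocity by at most $\kappa^j$ times the product of its $\lambda_t$. Up to a constant, the same bound holds for the factor $a_k$ of an unfinished stage with $k$ failures. By Section 2.2, the noise of step $s\le t$ thus contributes at most

$$C\kappa^{t-s}\sqrt n\,\rho_s\prod_{i=s}^{t-1}\lambda_i\le C\kappa^{t-s}\sqrt n\,A_t$$

to $\|z_t\|$. Summing over $s$ completes the proof. ■

**Lemma 6.3.** *Let $X$ be uniform on a hypercube of half-width $\rho\ge\sigma>0$, and let $I$ be an interval of length $nL\sigma^2$. Then, for every $a>0$,*

$$P\big(f(X)\in I,\ \|\nabla f(X)\|\ge a\big)\le10nL\sigma/a.$$

**Proof:** Divide the hypercube into congruent hypercubes of half-width between $\sigma/2$ and $\sigma$. Consider one that contains a point at which $\|\nabla f\|\ge a$. On it, $f$ differs by at most $2nL\sigma^2$ from its linearisation at that point. If $f(X)\in I$, the linearisation therefore lies in an interval of length $5nL\sigma^2$. By Ball's bound, its conditional density is at most $2/(\sigma a)$. ■

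### 6.2. Proof of Theorem 6.1

Put $\psi_t=\epsilon$ in case (a), and $\psi_t=\max\{\sqrt{2\mu(f(\hat y_t)-f_*)},\ \psi_*\}$ in case (b). Then $\psi_t$ is non-increasing, and $\|\nabla f(\hat y_t)\|\ge\psi_t$ for $t<T$. Since $\|\nabla f\|^2\le2L(f-f_*)$ and $\mu\le L$, the value $\psi_t$ is an $L$-Lipschitz function of $\hat y_t$.

Let $m$ be given by Lemma 5.2, and choose $M\ge2$ so that

$$\sum_{\ell\ge1}\exp\big(-(\ell+M-4m-2)/m^2\big)\le1/2. \tag{11}$$

For a small constant $\eta\le1/2$, fixed in Step 1, define the reference radius $r_t=\eta\psi_t/(nL)$. Take $c=\eta/4$ in the theorem, so that $\epsilon_m<r_t/4$ for all $t$. A time $t<T$ is called

* *low* if $A_t<r_t$, and *high* otherwise;
* *big* if $\rho_t\ge r_t/4$;
* *flat* if it is low and $A_t^2\le2^M\rho_tr_t$.

A time that is both low and big is flat. Maximal intervals of low or of high times are called *periods*. Put $D_t=\log(r_t/\rho_t)$ and $Z_t=\log(\rho_{t+m}/\rho_t)$. Then $|Z_t|\le m$ and $D_{t+m}\le D_t-Z_t$.

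**Step 1: Drift at flat times.** At a low time, Lemma 6.2 gives $\psi_{t+1}\ge(1-C\eta)\psi_t$. Hence, for small $\eta$,

$$r_{t+1}\ge\sqrt\lambda\,r_t. \tag{12}$$

At a flat time $t$, run the algorithm for $m$ steps both on $f$ and on its linearisation at $\hat y_t$, with the same noise. While the two runs agree, all sampled points lie within $C\sqrt n\,A_t$ of $\hat y_t$. There the two functions differ by at most

$$CnLA_t^2\le C2^M\eta\,\rho_t\|\nabla f(\hat y_t)\|.$$

The outcome of step $s$ can differ only if $|\nabla f(\hat y_t)\cdot z_s|$ is at most twice this amount. Since $\rho_s\ge2^{-m}\rho_t$, the density bound shows that the runs disagree with probability at most $C2^M\eta$. Fix $\eta$ so that this is at most $1/(2m)$ and (12) holds.

Lemma 5.2 now gives the first of the following inequalities at flat times. The other two follow because $Z_t$ is an integer with $|Z_t|\le m$:

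$$E_t[Z_t]\ge2,\qquad P_t(Z_t\ge2)\ge1/m,\qquad E_t\big[e^{-Z_t/m^2}\big]\le1. \tag{13}$$

**Step 2: Counting high times and periods.** Count only times before a fixed horizon, so that all counts are finite. Let $V$ be the number of successes at big times, and put

$$\Lambda=1+\big(\log(\rho_0/r_0)\big)^++\log(\psi_0/\psi_*).$$

Suppose that $t$ is low and $t+1$ is high. By (12), $\lambda_tA_t<r_{t+1}$, so $\rho_{t+1}\ge r_{t+1}$. Step $t$ is then a success, and $\rho_t\ge r_t/4$. Hence there are at most $V+1$ periods of each kind, and every high period begins with $\rho_t\ge r_t$.

Consider $\Phi_t=(\log(2A_t/r_t))^+$. It starts at no more than $\Lambda$, and the decreases of $r_t$ add at most $\Lambda$ in total. Apart from these, it increases only at a success at a big time, and then by at most 1.

Call a high time *shrinking* if $A_{t+1}\le\lambda A_t$. Each such time removes at least $\log(1/\lambda)$ from $\Phi$, so there are at most $C(\Lambda+V)$ of them.

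A high time that is not big is shrinking, since $\rho_{t+1}<r_t/2\le A_t/2$. The last of $f_c+1$ consecutive failures at times that are high and big is also shrinking, since it halves the radius. Any $f_c+1$ consecutive high times thus contain a shrinking time or a success at a big time. Consequently,

$$\#\{\text{high times}\}\le C(\Lambda+V). \tag{14}$$

At a time that is low and big, the event $Z_t\ge2$ gives $\rho_{t+m}\ge r_{t+m}$, and so ends the period within $m$ steps. By (13), a low period contains at most $m^2$ big times in expectation. Together with (14), this gives

$$E[\#\{\text{big times}\}]\le C_*(\Lambda+E[V]) \tag{15}$$

for a constant $C_*$.

Fix a constant $\delta\le\eta/4$ with $20\delta C_*\le1/2$. Call a success *significant* if it reaches the target or lowers $f$ by at least $\delta^2\psi_t^2/(nL)$. In both cases (a) and (b), there are at most $C(1+Q)$ significant successes up to time $T$.

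Any other success lands at a point where $\|\nabla f\|\ge\psi_{t+1}\ge\psi_t/2$. Apply Lemma 6.3 with $\sigma=\delta\psi_t/(nL)$. At a big time, such a success has conditional probability at most $20\delta$. By (15),

$$E[V]\le C(1+Q)+\tfrac12(\Lambda+E[V]).$$

Now let the horizon tend to infinity. The expected number of high times and the expected number of periods are both at most $C\Gamma$.

**Step 3: Low periods in part (i).** The following observation is used twice. Starting from a flat time $s$, inspect the process at times $s,s+m,s+2m,\dots$, and stop at the first inspection that is outside the period or is not flat. Up to that inspection, $\log(\rho_t/\rho_s)\le D_s+m$. By (13) and optional stopping,

$$E_s[\text{duration}]\le m(D_s+m)/2. \tag{16}$$

Assume now that $2\lambda'^2<1$, and put $Y_t=\log(A_t^2/(\rho_tr_t))$. At low times $Y_t<D_t$.

Let $t$ and $t+1$ be low. If $A_{t+1}=\rho_{t+1}$, then $Y_{t+1}<0$. Otherwise $A_{t+1}=\lambda_tA_t$. In that case $Y$ changes by $\log(2\lambda'^2)<0$ at a halving step and, by (12), by at most $\log\lambda^{3/2}<0$ at any other step. Hence $Y_{t+1}\le\max\{Y_t-c',0\}$ for a constant $c'>0$.

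If a low period begins at time $s$, all its times after the first $C(1+D_s)$ are therefore flat. Meanwhile $D_t$ grows by at most 1 per step. By (16), the period has expected length at most $C(1+D_s)$.

If $s>0$, then $D_s$ is at most the length of the preceding high period, because that period began with $D\le0$. If $s=0$, then $D_s\le C\Gamma$. Summing over the periods and using Step 2 proves (i).

**Step 4: Low periods in part (ii).** Put $N=\log(2r_0/\epsilon_m)$, so that $1\le N\le\log(\psi_0/(nL\epsilon_m))$. Since $\rho_t>\epsilon_m/2$, we always have $D_t\le N$.

The envelope contracts by at least the factor $\lambda$ at every step after which $A_t>\rho_t$. From any low time, therefore, within $CN$ steps either the period ends or a time $s$ with $A_s=\rho_s$ occurs. Such a time is flat. Inspect the process from $s$ as in Step 3. By (16), this takes at most $CN$ steps in expectation.

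It remains to bound the probability of stopping at a time $t$ of the period that is not flat. By (12),

$$A_t/r_t\le\max_{s\le i\le t}\rho_i/r_i.$$

Let $\ell\ge1$ be the smallest inspected value of $D$, rounded up. Between inspections $D$ falls by at most $2m$, so $\log(A_t/r_t)\le2m+1-\ell$. As $t$ is not flat,

$$D_t>2\ell+M-4m-2.$$

By (13), $e^{D/m^2}$ is a supermartingale along the inspections. After $D$ first takes a value at most $\ell$, it therefore exceeds $2\ell+M-4m-2$ with probability at most $\exp(-(\ell+M-4m-2)/m^2)$. By (11), the inspections end with the period with probability at least $1/2$.

Repeating the procedure shows that each low period has expected length at most $CN$. With Step 2, this proves (ii). ■

For a fixed Sphere problem as in Theorem 4.1, with thresholds satisfying (9), the expected time is thus $\Theta(\log(1/\epsilon_m))$ as $\epsilon_m\to0$. In particular, the logarithmic factor in (ii) cannot be dropped for $w$ close to 1.

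## 7. Conclusions

The floor of the GCPSO is more than a numerical precaution. Without it, an inertia weight close to 1 can lock the best particle into a line search, and the swarm can stagnate even on the Sphere. With equal thresholds and no inertia, a single particle without a floor needs infinite expected time.

Under (9), a single particle with $0<w<1/2$ needs no floor. It matches the order of the bounds in [8] for the (1+1) evolution strategy. For every other $w\in(0,1)$, a small floor costs at most a logarithmic factor, and damping removes the need for it.

Two questions remain open. The first is the behaviour of the undamped algorithm without a floor for $1/2\le w\le w_0$; no numerical value of $w_0$ has been derived. The second is an upper bound for several particles, where a new best particle brings a velocity that Lemma 6.2 does not control.

## A. Stagnation of Larger Swarms

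**Proof of Corollary 4.3:** By rescaling the proof of Theorem 4.1, for every $b\in(0,1]$ a lone particle satisfies $b/4\le\|\hat y_t\|\le b$ for all $t$ with positive probability. Condition on such a trajectory for particle 1.

The swarm follows this trajectory until another particle enters the ball of radius $b$. Until then the other particles move independently. It suffices to show that, for small $b$, the first coordinate $X_t$ of such a particle avoids $[-b,b]$ for ever with positive probability.

Both attractors in (2) are bounded. So the vector $W_t=(X_t,X_{t-1})$ satisfies

$$W_{t+1}=M_tW_t+O(1),\qquad M_t=\begin{pmatrix}1+w-\phi_t&-w\\1&0\end{pmatrix},\qquad \phi_t=c_1r_1+c_2r_2.$$

For $w=1$ and a bounded, non-constant $\phi_t$, these are the transfer matrices of a random Schrödinger operator. By Furstenberg's theorem, $k^{-1}E\log\|M_k\cdots M_1a\|$ then converges to a positive limit, uniformly over unit vectors $a$ (see [5, Part A, Chapters II and III]). By continuity there is a $k$ such that, for all $w$ close to 1,

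$$E\log\|M_k\cdots M_1a\|\ge2\quad\text{for all unit vectors }a.$$

Choose $k$ and $w$ so that this also holds for $\phi_t=c_2r_2$.

While $\|W_t\|$ is large, $\log\|W_t\|$ has bounded increments and a $k$-step drift of at least 1. Suppose that $|X_{t_0}|\ge Z$, with $Z$ large. By Azuma's inequality there is a $c>0$ such that, with probability at least $3/4$,

$$\|W_t\|\ge\Theta_t:=Z^{1/2}e^{c(t-t_0)}\quad\text{for all }t\ge t_0.$$

Given the past, $X_{t+1}$ has density at most $C/|X_t|$ when $|X_t|\ge2$. If $\|W_t\|\ge\Theta_t$, then either $|X_t|\ge\Theta_t^{1/2}$, or $|X_t|<\Theta_t^{1/2}$ and $|X_{t-1}|\ge\Theta_t/2$. The second case requires $t>t_0$. Applying the density bound to $X_{t+1}$ in the first case and to $X_t$ in the second gives

$$P\big(|X_{t+1}|\le1,\ \|W_t\|\ge\Theta_t\big)\le C\Theta_t^{-1/2}.$$

For large $Z$ these bounds sum to less than $1/4$. The particle then avoids $[-1,1]$ after time $t_0$ with probability at least $1/2$.

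It remains to reach $|X_{t_0}|\ge Z$. Set $r_1=0$, $\hat y_t=0$ and $X_0=X_{-1}=1$. The recursion is then linear, with $\phi_t=c_2r_2$. Almost surely $X_t\ne0$ for all $t$, and the positive drift makes $X_t$ unbounded. So some finite sequence of values of $r_2$ keeps $X_t\neq0$ and ends with $|X_{t_0}|>2Z$.

By continuity, the true particle avoids $[-b,b]$ up to time $t_0$ and has $|X_{t_0}|\ge Z$, provided that $b$ and the $r_1$ are small, $X_0$ is near 1, and the $r_2$ are near these values. This event has positive probability, whichever trajectory was fixed for particle 1. ■
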